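# Exact Matrix Completion under Any Distribution, in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for matrix completion come with one of two guarantees. Either they recover entries exactly, assuming a benign sampling distribution, or they work under any distribution, with an error that scales with the magnitude of the entries. We show that exactness and arbitrary distributions are compatible, for constant-rank matrices with integer or fixed-point entries. Given an $n\times n$ matrix of rank $r$ with $L$-bit entries, we predict a random entry exactly with probability $1-\epsilon$, under any distribution, using $\tilde O(n)\cdot(2L/\epsilon)^{O(r)}$ samples and time. No incoherence is needed. If the data are arbitrarily corrupted, we come within $\epsilon$ of the best such matrix. If an adversary also chooses the order of the entries, a polynomial-time online algorithm makes at most $1+\epsilon$ times as many mistakes as the best matrix, plus a nearly linear term. The method applies trace-norm learning to the residues of the entries modulo small primes, and then list-decodes the results. We also give lower bounds concerning the dependence on the rank.

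**Keywords:** matrix completion, exact recovery, trace-norm regularization, distribution-free learning, online learning, list decoding

## 1. Introduction

In matrix completion, one sees some entries of an unknown low-rank matrix and must predict others. The theory of efficient algorithms for this task has two branches.

The first, begun by Candès and Recht (2009), recovers entries *exactly*. Its sample complexity is now known to be of optimal order for incoherent matrices (Hariri, 2026; Yan et al., 2026), and incoherence can be dropped if one gives up a small fraction of the rows and columns (Kelner et al., 2023). These results assume uniform sampling.

The second branch is *distribution-free*. Shamir and Shalev-Shwartz (2014) argued that uniform sampling is a poor model of real data. They proved that $O(n^{3/2})$ entries suffice for trace-norm learning under any distribution, provided that the predictions or the loss are bounded. With the max-norm or a weighted trace-norm, $\tilde O(n)$ entries suffice (Srebro and Shraibman, 2005; Foygel et al., 2011).

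However, the second branch only approximates the entries, with an error proportional to their range. Using it to determine integers of magnitude $B$ costs a factor of $B^2$ in the sample size, so the guarantees are vacuous once $B\ge\sqrt n$. There is no statistical reason for this cost. By the counting argument of Srebro et al. (2004), a search over rank-$r$ matrices needs only $\tilde O(rn)$ entries, under any distribution. But that search is NP-hard already for rank 3 (Peeters, 1996).

In this paper, we show that exact, distribution-free completion can be done efficiently. For any constant rank, and integer entries of polynomial magnitude, $n\,\mathrm{polylog}(n)$ samples and $n\,\mathrm{polylog}(n)$ time suffice to predict 99% of the entries exactly, where the percentage refers to the sampling distribution. To our knowledge, no polynomial-time algorithm with a nearly linear sample size was known for this problem, even for rank 2 and noiseless data.

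First, we prove this in an *agnostic* form, in both the inductive and the transductive model. Any fraction of the observations may be corrupted, in any pattern, and our error is within $\epsilon$ of that of the best low-rank integer matrix. As a consequence, entries can also be recovered exactly when every observation carries bounded, zero-mean noise.

Second, we dispense with the distribution. When an adversary presents the entries one at a time, a deterministic polynomial-time algorithm predicts all but $n\,\mathrm{polylog}(n)$ of them exactly. A randomized version tolerates corruptions, at a price of $1+\epsilon$ mistakes per corrupted observation.

The idea is that the boundedness which distribution-free learning needs can be *manufactured*. Modulo a prime $p$, a rank-$r$ integer matrix has at most $p^r$ distinct rows, however large, coherent or ill-conditioned it is. Its residues are therefore described by bounded matrices of small norm, which can be learned under any distribution. Residues modulo primes of size $O(\log B)$ form an error-correcting code for the entry, and decoding turns approximate predictions of residues into exact predictions of entries.

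Our results have three limitations. The matrices we compete with must be integer-valued after a common rescaling. The bounds are exponential in the rank. Finally, the predictor we return is not itself a low-rank matrix, which is how we avoid NP-hardness.

Section 2 sets up the problem, and Section 3 explains why direct use of the trace-norm does not solve it. Sections 4 and 5 state our results for the batch and online models. Section 6 gives lower bounds, and Section 7 treats noise and matrices of higher rank. We discuss related work in Section 8, prove the upper bounds in Section 9, and close with open problems in Section 10.

## 2. Setting

Matrices are $m\times n$ with $2\le m\le n$. Fix integers $r,L\ge1$, let $I=\{-2^L,\dots,2^L\}$, and define

$$\mathcal W_{r,L}=\{W\in I^{m\times n}:\ \mathrm{rank}(W)\le r\}.$$

The rank is over the reals, and nothing is assumed about the factors or the singular values. Fixed-point data are covered by rescaling.

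An *example* is a triple $(i,j,y)$ consisting of a row, a column and a label $y\in I$. The labels need not agree with any low-rank matrix. A *predictor* $\hat X$ assigns to each entry a possibly random value $\hat X_{i,j}\in I$. A prediction counts as correct only if it equals the label. We consider three models.

- In the **inductive model**, the learner receives $s$ i.i.d. examples from an arbitrary unknown distribution $\mathcal D$. The error is $\mathrm{err}(\hat X)=\Pr[\hat X_{i,j}\ne y]$, over $(i,j,y)\sim\mathcal D$ and the predictor's randomness.
- In the **transductive model**, an arbitrary list of $2s$ examples is split uniformly at random into two halves. The learner receives one half, and $\mathrm{err}(\hat X)$ is the average probability of a mistake on the other.
- In the **online model**, examples arrive in an arbitrary order. In round $t$, the learner sees $(i_t,j_t)$, predicts $\hat y_t$, and then sees $y_t$.

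We write $\|\cdot\|_{tr}$ and $\|\cdot\|_{sp}$ for the trace and spectral norms. The *max-norm* of $W$ is the least value of $\max_{i,j}\|u_i\|\|v_j\|$ over all representations $W_{i,j}=\langle u_i,v_j\rangle$. It is at least $\|W\|_{tr}/\sqrt{mn}$. Throughout, $\epsilon,\delta\in(0,1)$, logarithms are natural unless indicated, and $C$ denotes universal constants.

## 3. Exact Prediction with the Trace-Norm

Suppose that the labels are entries of some $X\in\mathcal W_{r,L}$, and let $B=2^L$. The natural approach is to learn $X$ with average absolute error $\epsilon/2$, and then round.

The trace-norm of $X$ is at most $B\sqrt{rmn}$, so Theorem 4 of Shamir and Shalev-Shwartz (2014) gives a sample size of $O(B^2\sqrt r\,n^{3/2}/\epsilon^2)$. Its max-norm is at most $B\sqrt r$, which gives $O(B^2rn/\epsilon^2)$ (see Foygel and Srebro, 2011). Both bounds exceed the number of entries when $B\ge\sqrt n$. No better analysis of these norm balls can help: at that radius they contain every sign matrix, and arbitrary signs cannot be predicted.

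Under uniform sampling, high precision can be reached by repeatedly fitting the residual. Under an arbitrary distribution, the residual may be small on the likely entries and large elsewhere, so its norm need not decrease.

We use a different property of $X$. Its minors of order $r+1$ vanish, so they also vanish modulo any prime $p$. Hence $X\bmod p$ has rank at most $r$ over $\mathbb Z_p$, and

$$X\bmod p\ \text{ has at most } p^r \text{ distinct rows.}\tag{1}$$

It follows that for each residue $a$, the matrix with entries $\mathbf 1[X_{i,j}\equiv a \bmod p]$ has max-norm at most $p^{r/2}$. This bound does not involve $B$.

The residue learners will make mistakes, and different primes may err on different entries. With corrupted data, they may also disagree about which matrix they are learning. We must combine their outputs while losing almost nothing in accuracy, and without enumerating the exponentially many possible values. List decoding achieves both.

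## 4. Results for the Inductive and Transductive Models

Our first result bounds the sample size and the running time together.

**Theorem 1** *There is an algorithm which, given $r,L,\epsilon,\delta$ and a training set of size*

$$s\ \ge\ n\log^2(n/\delta)\left(\frac{CL}{\epsilon^2}\right)^{r+6},$$

*returns a predictor $\hat X$ such that, with probability at least $1-\delta$,*

$$\mathrm{err}(\hat X)\ \le\ \min_{W\in\mathcal W_{r,L}}\mathrm{err}(W)+\epsilon .$$

*This holds in both the inductive and the transductive model. Each prediction takes time $K=(2L/\epsilon)^{O(r)}\,\mathrm{polylog}(s/\delta)$, and training takes time $sK$.*

For fixed $r$ and $\epsilon$, and entries with $\mathrm{polylog}(n)$ bits, both the sample size and the time are $n\,\mathrm{polylog}(n)$. They remain $n^{1+o(1)}$ for entries with $n^{o(1)}$ bits. For entries of polynomial magnitude, they are $n^{1+o(1)}$ for every rank $r=o(\log n/\log\log n)$. Compared with Section 3, the dependence on the range has dropped from $B^2$ to $(\log B)^{O(r)}$. The proof is in Subsection 9.2.

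The theorem also gives recovery from gross corruptions. In the inductive model, suppose that $X\in\mathcal W_{r,L}$, and that at each entry the label $X_{i,j}$ is more likely than any other label by at least $\gamma$. Then

$$\mathrm{err}(\hat X)-\mathrm{err}(X)\ \ge\ \gamma\Pr[\hat X_{i,j}\ne X_{i,j}].$$

Running the algorithm with accuracy $\gamma\epsilon$ therefore recovers $X_{i,j}$ with probability $1-\epsilon$. This applies even when most labels are wrong, as long as the wrong labels are sufficiently spread out.

## 5. Improved Results for the Online Model

Our second result needs no randomness in the data, and it replaces the additive error by a multiplicative one. The running time is polynomial for every rank.

**Theorem 2** *There is a randomized online algorithm such that, for every sequence of $T$ examples,*

$$\sum_{t=1}^T\Pr[\hat y_t\ne y_t]\ \le\ (1+\epsilon)\min_{W\in\mathcal W_{r,L}}\sum_{t=1}^T\mathbf 1[W_{i_t,j_t}\ne y_t]\ +\ n\log n\left(\frac{CL}{\epsilon^2}\right)^{r+2}.$$

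*There is also a deterministic algorithm whose number of mistakes is at most twice the right-hand side. Both run in time polynomial in $n,T,L$ and $1/\epsilon$, uniformly in $r$.*

In particular, if the labels come from a matrix in $\mathcal W_{r,L}$, the deterministic algorithm makes at most $(CL)^{r+2}\,n\log n$ mistakes, in whatever order the entries are presented.

In the inductive model, we can run the online algorithm on the training set and return its predictor from a uniformly random round. The expected error is then at most

$$(1+\epsilon)\min_{W\in\mathcal W_{r,L}}\mathrm{err}(W)+\frac{n\log n}{s}\left(\frac{CL}{\epsilon^2}\right)^{r+2}.$$

For noiseless data we may take $\epsilon$ constant, so the probability of an inexact prediction decays at the rate $1/s$. Theorem 2 is proved in Subsection 9.3.

## 6. Lower Bounds

The dependence on $n$ is optimal up to logarithmic factors. Indeed, $\mathcal W_{r,L}$ contains matrices with arbitrary signs in $r\le m$ rows, so $\Omega(rn)$ samples or mistakes are necessary. In this section we examine the factor $L^{O(r)}$.

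For constant $\epsilon$, our algorithms compete with matrices of squared max-norm $O(L)^r$. The next theorem shows that no other recoding of the labels can lower this exponent by more than 2.

**Theorem 3** *Let $r\ge3$, and let $L$ be sufficiently large in terms of $r$. There exist $n=2^{\Theta(rL)}$, an $n\times n$ matrix $X\in\mathcal W_{r,L}$, and a distribution over entries under which $X_{i,j}$ is uniform on two values $\{0,D\}$, such that every real matrix $W$ satisfies*

$$\Big|\,\mathbb E[W_{i,j}\mid X_{i,j}=0]-\mathbb E[W_{i,j}\mid X_{i,j}=D]\,\Big|\ \le\ \frac{6\|W\|_{tr}}{n}\left(\frac{90}{L}\right)^{(r-2)/2}.$$

**Proof** Let $k=r-2$, $J=\lfloor L/9\rfloor$ and $D=\mathrm{lcm}(1,\dots,J)$, so that $2^{J-1}\le D\le4^J$. Set $h=D^2$ and $A=kh^2$. Index both rows and columns by $[h]^k\times[3A]$, so $n=3Ah^k$, and define

$$X_{(x,a),(x',b)}=b-a-\langle x,x'\rangle .$$

This matrix has rank at most $k+2$, and its entries have magnitude at most $4A\le2^L$. To sample an entry, draw $x,x'\in[h]^k$, $a\in[A]$ and $z\in\{0,D\}$ uniformly and independently, and put $b=a+\langle x,x'\rangle+z\in[3A]$.

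Let $M$ be the infinite matrix $\mathbf 1[X=0]-\mathbf 1[X=D]$, obtained by letting $a,b$ range over $\mathbb Z$. The difference of expectations in the theorem is $\langle\Gamma,W\rangle$, where $Ah^{2k}\Gamma$ is a submatrix of $M$ padded with zero rows. Hence its magnitude is at most $\|W\|_{tr}\|M\|_{sp}/(Ah^{2k})$.

Write $e(\phi)=\exp(2\pi\sqrt{-1}\,\phi)$, and let $M_\phi$ be the $h\times h$ matrix with entries $e(\phi uv)$, for $u,v\in[h]$. Since $M$ depends on $a,b$ only through $b-a$, the Fourier transform gives

$$\|M\|_{sp}=\sup_\phi\ |1-e(\phi D)|\cdot\|M_\phi\|_{sp}^k .$$

By Dirichlet's theorem, $|\phi-c/q|\le1/(qh)$ for some reduced fraction $c/q$ with $1\le q\le h$.

If $q\le J$, then $q$ divides $D$, so $|1-e(\phi D)|\le2\pi/D$. Since $\|M_\phi\|_{sp}\le h$, the product is at most $2\pi h^k/D\le h^kJ^{-k/2}$ for large $L$.

If $q>J$, split the rows of $M_\phi$ into at most $3h/q$ blocks of at most $\lceil q/2\rceil$ consecutive indices. Within a block, the points $\phi u$ are $1/(2q)$-separated modulo 1. The large sieve inequality (Montgomery and Vaughan, 1973) states that for $\sigma$-separated points $\phi_u$, the matrix $(e(\phi_uv))_{u,\,v\in[h]}$ has squared spectral norm at most $h+1/\sigma$. Thus each block has squared norm at most $3h$, and $\|M_\phi\|_{sp}^2\le9h^2/J$.

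Combining the two cases, $\|M\|_{sp}\le2h^k(9/J)^{k/2}$. The theorem follows from $n=3Ah^k$ and $J\ge L/10$. ■

Only two labels occur under this distribution, so every recoding that distinguishes them leads to the same binary problem. Any score matrix that separates them by a constant on average has squared max-norm $\Omega((L/90)^{r-2})$.

Theorem 3 limits norm-based guarantees only. For general efficient algorithms, a simple reduction rules out a polynomial dependence on all the parameters, under a standard assumption. The *noisy parity assumption* says the following. Let $v,u_1,u_2,\ldots\in\mathbb Z_2^r$ be uniform, and let $\xi_i$ be independent Bernoulli$(1/10)$ variables. Then no $\mathrm{poly}(r)$-time algorithm distinguishes the pairs $(u_i,\langle u_i,v\rangle+\xi_i)$ from uniform ones with inverse-polynomial advantage.

**Theorem 4** *Under the noisy parity assumption, for any $c>0$, no algorithm achieves the inductive guarantee of Theorem 1 with $\delta=1/10$ using $n^{2-c}\,\mathrm{poly}(r,L,1/\epsilon)$ examples and $\mathrm{poly}(n,r,L,1/\epsilon)$ time.*

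**Proof** Take $L=\lceil\log_22r\rceil$ and $\epsilon=1/(10r)$. Let $n$ be a power of $r$ large enough that the sample size is $o(n^2)$. Let $Y\in\{0,1\}^{n\times n}$ be either uniform, or equal to $UV^\top$ plus Bernoulli$(1/10)$ noise modulo 2, for uniform $U,V\in\{0,1\}^{n\times r}$. By a hybrid argument over the columns, it suffices to tell these cases apart with constant advantage.

Run the learner on uniform entries $(i,j)$, with $y$ uniform among the $r$ integers in $\{0,\dots,2r-1\}$ of parity $Y_{i,j}$. In the second case, the integer matrix $UV^\top$ has accuracy $(0.9-o(1))/r$ with high probability. The learner's accuracy then exceeds $0.79/r$ with probability at least $0.9-o(1)$.

In the first case, the unsampled bits of $Y$ are independent of the predictor, so its expected accuracy is at most $(1/2+o(1))/r$. By Markov's inequality, it exceeds $0.75/r$ with probability at most $2/3+o(1)$. Estimating the accuracy to within $0.01/r$ by sampling distinguishes the cases. ■

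## 7. What About Dense Noise and Higher Rank?

Exact agreement is a poor benchmark if every observation is slightly perturbed. However, Theorem 1 extends to any bounded loss that rewards only a few predictions for each label.

**Theorem 5** *Consider the inductive model with an arbitrary label set $\mathcal Y$ and a loss $\ell:I\times\mathcal Y\to[0,1]$. Suppose that for each $y$, at most $k$ values $w\in I$ have $\ell(w,y)<1$, and that these values and their losses are given with the example. After a random relabeling of the examples, the algorithm of Theorem 1 with accuracy $\epsilon/k$ satisfies, with probability at least $1-\delta$,*

$$\mathbb E\,\ell(\hat X_{i,j},y)\le\min_{W\in\mathcal W_{r,L}}\mathbb E\,\ell(W_{i,j},y)+\epsilon .$$

**Proof** Replace $y$ by $z\in I$ with probability $(1-\ell(z,y))/k$. With the remaining probability, replace it by a uniform element of $I$. Any $w\in I$ then differs from the new label with probability $\ell(w,y)/k+c(y)$, where $c(y)$ does not depend on $w$. So excess loss on the original labels equals $k$ times excess error on the new ones. ■

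**Corollary 6** *Let $X\in\mathcal W_{r,L}$, and let $(i,j)$ have any distribution. Suppose that $y=X_{i,j}+\xi$, where $\xi$ is real, $\mathbb E[\xi\mid i,j]=0$, and $|\xi|\le\sigma$ for an integer $\sigma\ge1$. Using $n\,\mathrm{polylog}(n/\delta)\,(2L\sigma/\epsilon)^{O(r)}$ samples and time, one can find, with probability at least $1-\delta$, a predictor with $\Pr[\hat X_{i,j}\ne X_{i,j}]\le\epsilon$.*

**Proof** Use $\ell(w,y)=\min\{1,(w-y)^2/(9\sigma^2)\}$, for which $k=6\sigma$. Write $w=X_{i,j}+d$. If $|d|\le2\sigma$, there is no truncation, and the conditional expected loss is $(d^2+\mathbb E[\xi^2\mid i,j])/(9\sigma^2)$. If $|d|>2\sigma$, the loss is at least its value at $2\sigma\,\mathrm{sign}(d)$. Thus every integer $w\ne X_{i,j}$ has excess loss at least $1/(9\sigma^2)$. Apply Theorem 5 with $\epsilon/(9\sigma^2)$ in place of $\epsilon$. ■

Our proofs use the rank only through Equation (1), so they cover a larger class.

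**Theorem 7** *Theorems 1 and 2 hold for the class of all $W\in I^{m\times n}$ having at most $\kappa p^r$ distinct rows modulo every prime $p$, where $\kappa\ge1$ is an integer. The sample size and the additive mistake term grow by a factor of $\kappa$, and $K$ grows by a factor of $\mathrm{poly}(\kappa)$.*

This class includes matrices whose rows lie in a union of $\kappa$ subspaces of dimension $r$. With $\kappa=1$, it includes the nonlinear models $W_{i,j}=f_j(u_i)$, where $u_i\in\mathbb Z^r$ and the $f_j$ are unknown integer polynomials of any degree. Indeed, row $i$ modulo $p$ depends only on $u_i$ modulo $p$. The rank of these matrices can be far larger than $r$.

## 8. Related Work

Exact completion has been extended to sampling by leverage scores (Chen et al., 2015), and to semi-random sampling in which every entry has a minimum probability of being seen (Kelner et al., 2024). Gross corruptions have been handled for incoherent matrices under uniform sampling (Candès et al., 2011; Cherapanamjeri et al., 2017). Tran and Vu (2025) study the same fixed-precision model as we do, and recover the matrix exactly from noisy, uniformly sampled entries. These works recover the whole matrix, which is impossible under an arbitrary distribution, and their dependence on the rank is much better than ours.

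Cohen-Addad et al. (2024) give an approximation scheme for minimizing the number of disagreements with a constant-rank matrix, when all entries are observed. For arbitrary patterns, one can infer entries from vanishing minors (Király et al., 2015). If all $r\times r$ minors are nonzero, the entries on which this rule fails in the online model contain no full $(r+1)\times(r+1)$ submatrix. The Kővári–Sós–Turán theorem then gives $O_r(n^{2-1/(r+1)})$ mistakes, for any bit length. Hazan et al. (2012) and Herbster et al. (2016) give efficient online algorithms for bounded and binary matrices of small norm, and our online learner builds on their approach.

The ingredients of our method have precedents. Reduction modulo a random prime is the standard communication protocol for testing whether an integer inner product is zero (Chattopadhyay et al., 2019), and cheap protocols yield approximations of small max-norm (Linial and Shraibman, 2009). Theorem 3 is a circle-method discrepancy bound for this communication problem, and we claim no novelty for that technique; see Göös et al. (2026) for a lower bound on point–line incidence. Encoding labels by an error-correcting code is due to Dietterich and Bakiri (1995). List decoding of Chinese remainder codes was developed by Goldreich et al. (2000), Boneh (2002) and Guruswami et al. (2000). Our contribution is to turn these ideas into exact completion algorithms, with a reduction that loses only $\epsilon$ in the agnostic setting.

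## 9. Proofs of Upper Bounds

We treat the rows and columns as disjoint subsets of an index set of size $N=m+n$. We write $\mathbf e_x$ for standard basis vectors, and $S_{i,j}=\frac12(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)$. We use the following three theorems.

**Theorem 8 (Coppersmith, Howgrave-Graham and May; see Cohn and Heninger, 2015, Theorem 1.1)** *Given integers $Q>1$ and $0\le A<Q$, and $\beta\in(0,1]$, one can find in time $\mathrm{poly}(\log Q)$ all integers $z$ with $|z|\le Q^{\beta^2}$ and $\gcd(z-A,Q)\ge Q^\beta$.*

**Theorem 9 (Matrix multiplicative weights; Arora and Kale, 2016)** *Let $G_1,\dots,G_T$ be symmetric $M\times M$ matrices of spectral norm at most 1, and let $\eta\in(0,1]$. Put $H_t=\eta\sum_{t'<t}G_{t'}$ and $Z_t=e^{H_t}/\mathrm{tr}\,e^{H_t}$. Then every $Z\succeq0$ of trace 1 satisfies $\sum_t\langle G_t,Z-Z_t\rangle\le(\log M)/\eta+\eta T$.*

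**Theorem 10 (Achlioptas, 2003)** *Let $\Xi$ have $k$ rows and independent, uniform $\pm1/\sqrt k$ entries. For any vector $u$ and $\gamma\in(0,1)$, we have $\big|\|\Xi u\|^2-\|u\|^2\big|\le\gamma\|u\|^2$ with probability at least $1-2e^{-k\gamma^2/12}$.*

### 9.1 Reducing and Decoding

Let $\theta$ be a parameter such that $1/\theta\ge6$ is an integer. Let $P$ be the least integer for which

$$Q=\prod_{p\le P}p\ \ge\ 2^{(L+1)/\theta^2}.$$

Here and below, $p$ ranges over the primes up to $P$. Chebyshev's estimates $2^{\Omega(P)}\le Q\le4^P$ give $1/\theta^2\le P\le CL/\theta^2$. Define weights $w_p=\log p/\log Q$, which sum to 1. Distinct $z,z'\in I$ satisfy

$$\sum_{p\,\mid\,z-z'}w_p\ \le\ \frac{\log|z-z'|}{\log Q}\ \le\ \theta^2.\tag{2}$$

Fix an integer $R\le m$. Let $\mathcal W$ be the class of all $W\in I^{m\times n}$ with at most $R$ distinct rows modulo every $p\le P$. We prove our bounds for $\mathcal W$. Taking $R=\min\{m,P^r\}$ gives Theorems 1 and 2, by Equation (1). Taking $R=\min\{m,\kappa P^r\}$ gives Theorem 7.

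The first lemma converts predictions of residues into a prediction of the entry. For a function $F$ on $\mathbb Z_p$ and an integer $z$, we write $F(z)$ for $F(z\bmod p)$.

**Lemma 11** *For each $p$, let $F_p$ be a probability distribution on $\mathbb Z_p$. For $z\in I$, define*

$$\pi(z)=\sum_pw_pF_p(z),\qquad q(z)=\min\left\{1,\max\left\{0,\frac{\pi(z)-2\theta}{1-3\theta}\right\}\right\}.$$

*Then $\sum_zq(z)\le1$, and all $z$ with $q(z)>0$ can be listed in time polynomial in $P$ and the bit length of the input. Moreover, if $y\in I$ and $\rho=1-q(y)$ is positive, then*

$$1-\pi(y)\ \ge\ \max\{\theta,\ (1-2\theta)\rho\}.\tag{3}$$

**Proof** Let $U\subseteq I$ have $h$ elements. If $c\ge1$ of them have residue $a$ modulo $p$, they contribute $cF_p(a)\le F_p(a)+\binom c2$ to $\sum_{z\in U}F_p(z)$. So this sum is at most 1 plus the number of congruent pairs in $U$. Averaging over $p$ and using Equation (2),

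$$\sum_{z\in U}\pi(z)\le1+\binom h2\theta^2 .$$

In particular, fewer than $1/\theta$ values have $\pi(z)>2\theta$, since $1/\theta$ such values would give $2<3/2$. Let $U$ be the set of these values. If $h\le1$, then clearly $\sum_zq(z)\le1$. If $2\le h<1/\theta$, then

$$\sum_{z\in U}(\pi(z)-2\theta)\ \le\ 1+\frac{h\theta}2-2h\theta\ \le\ 1-3\theta,$$

and again $\sum_zq(z)\le1$.

To list $U$, partition $[0,1)$ for each $p$ into consecutive intervals of lengths $F_p(0),\dots,F_p(p-1)$. Let $a_p(\xi)$ be the index of the interval containing $\xi$. Let $A(\xi)\in[0,Q)$ be the integer congruent to $a_p(\xi)$ modulo every $p$. For uniform $\xi$,

$$\mathbb E_\xi\left[\frac{\log\gcd(z-A(\xi),Q)}{\log Q}\right]=\pi(z).$$

Hence each $z\in U$ has $\gcd(z-A(\xi),Q)\ge Q^\theta$ for some $\xi$. Also, $|z|\le2^L\le Q^{\theta^2}$. The function $A(\xi)$ is piecewise constant with at most $P^2$ pieces. Applying Theorem 8 to each piece gives a list containing $U$, and we evaluate $\pi$ on this list.

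Finally, if $q(y)<1$, then $q(y)\ge(\pi(y)-2\theta)/(1-3\theta)$. This rearranges to $1-\pi(y)\ge\theta+(1-3\theta)\rho$, which implies Equation (3) because $\rho\le1$. ■

By *decoding*, we mean predicting $z$ with probability $q(z)$, and predicting 0 with the remaining probability. The probability of missing the label $y$ is at most $\rho$.

The next lemma bounds the complexity of the residues.

**Lemma 12** *Let $W\in\mathcal W$, $p\le P$ and $a\in\mathbb Z_p$. There is an $N\times N$ matrix $Z_*^a\succeq0$ whose diagonal entries all equal $\sqrt R$, and whose $(i,j)$ entry is $\mathbf 1[W_{i,j}\equiv a\bmod p]$ for every row $i$ and column $j$.*

**Proof** Number the distinct rows of $W\bmod p$ by elements of $[R]$. To a row with number $c$, assign the vector $R^{1/4}\mathbf e_c$. To column $j$, assign $R^{-1/4}\sum_c\mathbf e_c$, where the sum is over the numbers whose row has residue $a$ in column $j$. The Gram matrix of these vectors has the required $(i,j)$ entries, and its diagonal entries are at most $\sqrt R$. Increase them to $\sqrt R$. ■

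Our learners produce real scores, whereas decoding needs distributions. We connect the two by a device of Cutkosky and Orabona (2018). Let $\Pi$ denote Euclidean projection onto the probability simplex.

**Lemma 13** *Let $f\in\mathbb R^p$, $F=\Pi(f)$ and $y\in\mathbb Z$. Let $\nu=(f-F)/\|f-F\|$, with $\nu=0$ if $f=F$, and define $g(f,y)=\mathbf e_{y\bmod p}-\nu$. Then $\|g(f,y)\|\le2$, and every distribution $F^*$ on $\mathbb Z_p$ satisfies*

$$F^*(y)-F(y)\ \le\ \langle g(f,y),F^*-f\rangle .$$

**Proof** The norm bound is immediate. The right-hand side minus the left-hand side equals

$$\big(F(y)-f(y)+\|f-F\|\big)+\langle\nu,F-F^*\rangle .$$

The first term is nonnegative. So is the second, because $F$ is the projection of $f$ onto a convex set containing $F^*$. ■

### 9.2 Proof of Theorem 1

Take $1/\theta=\lceil8/\epsilon\rceil$. Denote the training examples by $(i_\alpha,j_\alpha,y_\alpha)$, and note that $s\ge N$. We learn each prime separately, so fix $p$.

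**The weighted trace-norm class.** For a row or column $x$, let $d_x$ be 1 plus the number of training examples in it. Set

$$\tau=p\sqrt R\sum_xd_x=p\sqrt R\,(N+2s),\qquad\gamma=\frac{\theta s}{2\tau}\ge\frac{\theta}{6P\sqrt R},\qquad T=\left\lceil\frac{\log(pN)}{\gamma^2}\right\rceil .$$

Consider block-diagonal matrices $Z\succeq0$ of trace 1, with an $N\times N$ block $Z^a$ for each $a\in\mathbb Z_p$. Such a matrix defines scores

$$f_{i,j}(a)=\frac{\tau Z^a_{i,j}}{\sqrt{d_id_j}}=\langle u_{a,i},u_{a,j}\rangle,\qquad\text{where } u_{a,x}=\sqrt{\tau/d_x}\;Z^{1/2}\mathbf e_{a,x}.$$

These vectors satisfy $\sum_{a,x}d_x\|u_{a,x}\|^2=\tau$.

For $W\in\mathcal W$, let $Z_W$ have blocks $\Delta^{1/2}Z_*^a\Delta^{1/2}/\tau$, where $\Delta=\mathrm{diag}(d_x)$ and $Z_*^a$ comes from Lemma 12. Then $Z_W$ has trace 1, and its score vector $F^*_{i,j}$ is the point mass at $W_{i,j}\bmod p$.

**The algorithm.** Start with $H_1=0$. In iteration $t=1,\dots,T$, let $Z_t=e^{H_t}/\mathrm{tr}\,e^{H_t}$, with scores $f^t$ and vectors $u_{a,x}$ as above. We do not form $Z_t$. Instead, as explained below, we compute short vectors $v_{a,x}$ whose inner products $\tilde f^t_{i,j}(a)=\langle v_{a,i},v_{a,j}\rangle$ satisfy

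$$|\tilde f^t_{i,j}(a)-f^t_{i,j}(a)|\ \le\ \gamma\big(\|u_{a,i}\|^2+\|u_{a,j}\|^2\big)+\frac{\theta}{2p}\qquad\text{for all } a,i,j.\tag{4}$$

Let $F^t_{i,j}=\Pi(\tilde f^t_{i,j})$. Abbreviate the subscript $i_\alpha,j_\alpha$ to $\alpha$, and let $g_\alpha=g(\tilde f^t_\alpha,y_\alpha)$ as in Lemma 13. Update $H_{t+1}=H_t+\gamma G_t$, where $G_t$ has blocks

$$G_t^a=\sum_\alpha\frac{g_\alpha(a)}{\sqrt{d_{i_\alpha}d_{j_\alpha}}}\,S_{i_\alpha,j_\alpha}.$$

Return the iterate $F^t$ with the smallest training loss $\frac1s\sum_\alpha(1-F^t_\alpha(y_\alpha))$. The final predictor $\hat X$ decodes, at each entry, the distributions returned for the different primes.

**Training loss.** Since $|g_\alpha(a)|\le2$, every vector $\xi$ satisfies

$$|\xi^\top G_t^a\xi|\le\sum_\alpha\left(\frac{\xi_{i_\alpha}^2}{d_{i_\alpha}}+\frac{\xi_{j_\alpha}^2}{d_{j_\alpha}}\right)\le\|\xi\|^2 .$$

So Theorem 9 applies with $\eta=\gamma$, and for each $W\in\mathcal W$ some iteration has $\langle G_t,Z_W-Z_t\rangle\le2\gamma$. Multiplying by $\tau$, this reads

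$$\sum_\alpha\langle g_\alpha,F^*_\alpha-f^t_\alpha\rangle\le\theta s .$$

Summing Equation (4) over residues and examples gives $\sum_\alpha\|\tilde f^t_\alpha-f^t_\alpha\|_1\le\gamma\tau+\theta s/2=\theta s$. Hence, by Lemma 13,

$$\sum_\alpha\big(F^*_\alpha(y_\alpha)-F^t_\alpha(y_\alpha)\big)\le\sum_\alpha\langle g_\alpha,F^*_\alpha-\tilde f^t_\alpha\rangle\le3\theta s .$$

Whenever $W$ is correct on example $\alpha$, we have $F^*_\alpha(y_\alpha)=1$. Therefore the returned iterate $F$ satisfies, for every $W\in\mathcal W$,

$$\frac1s\sum_\alpha\big(1-F_\alpha(y_\alpha)\big)\ \le\ \frac1s\sum_\alpha\mathbf 1[W_\alpha\ne y_\alpha]+3\theta .\tag{5}$$

**Computing the vectors.** We sketch the matrix exponential as in Arora and Kale (2016). Let $\lambda=\log(sP/\delta)$. In each iteration, draw a fresh matrix $\Xi$ with $k=\lceil C\lambda/\gamma^2\rceil$ rows. By Theorem 10, it preserves the squared norms of all the vectors $u_{a,x}$ and $u_{a,i}\pm u_{a,j}$ up to a factor of $1\pm\gamma/4$. This holds in all iterations and for all primes with probability at least $1-\delta/2$.

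On this event, $\|\Xi e^{H_t/2}\|_F^2$ is also within a factor of $1\pm\gamma/4$ of $\mathrm{tr}\,e^{H_t}$. By polarization, the vectors

$$\sqrt{\tau/d_x}\ \frac{\Xi e^{H_t/2}\mathbf e_{a,x}}{\|\Xi e^{H_t/2}\|_F}$$

satisfy Equation (4) without its last term. They have norm at most $\sqrt\tau$. We obtain $v_{a,x}$ by approximating them on a fixed grid with $O(\lambda)$ bits per coordinate, which changes inner products by at most $\theta/(2p)$.

The matrix $H_t$ has at most $2ps$ nonzero entries, and $\|H_t\|_{sp}\le T$. So $O(T+\lambda)$ terms of the Taylor series give $\Xi e^{H_t/2}$ to the required accuracy. Each term costs $O(kps)$ operations on numbers with $O(T+\lambda)$ bits. Training therefore takes time $s\cdot\mathrm{poly}(P,R,\lambda)$. A prediction requires inner products of the stored vectors, projections, and Lemma 11, and takes time $\mathrm{poly}(P,R,\lambda)$.

**Generalization.** Recall that $1/\theta^2\le P$. The output for each prime is described by $O(pNk\lambda)=O(P^4RN\lambda^2)$ bits. A matrix in $\mathcal W$ is determined by its residues, by Equation (2), so it is described by $O(P^2RN)$ bits.

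Apply Hoeffding's inequality, which also holds for sampling without replacement, and take a union bound over all these descriptions. If

$$s\ge CP^5RN\lambda^2,\tag{6}$$

then with probability at least $1-\delta/2$, both averages in Equation (5) are within $\theta$ of their values under $\mathcal D$ (or on the test half), for all primes and all $W\in\mathcal W$.

By Equation (3), decoding errs with probability at most $1-\pi(y)+2\theta$. Moreover, $1-\pi(y)$ is the $w_p$-weighted average of the losses $1-F_p(y)$. Averaging Equation (5) over the primes thus gives

$$\mathrm{err}(\hat X)\ \le\ \mathrm{err}(W)+3\theta+2\theta+2\theta\ =\ \mathrm{err}(W)+7\theta .$$

Computing the weights, the square roots and the vectors $g_\alpha$ to $O(\lambda)$ bits, and rounding $q$ downwards, adds at most another $\theta$. The total excess error is at most $8\theta\le\epsilon$.

Finally, $R\le n$ and $\log^2P=O(P)$, so Equation (6) holds whenever $s\ge C'P^6Rn\log^2(n/\delta)$ for a suitable constant $C'$. Substituting $R\le P^r$ and $P=O(L/\epsilon^2)$ proves the theorem. ■

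### 9.3 Proof of Theorem 2

Take $1/\theta=\lceil6/\epsilon\rceil$ and $\eta=\theta^2/(2\sqrt R)$. The algorithm keeps a symmetric $N\times N$ matrix $H^{p,a}$, initially zero, for each prime $p$ and residue $a$. In a round with entry $(i,j)$, it does the following.

1. Set $f_p(a)=(e^{H^{p,a}})_{i,j}$ and $F_p=\Pi(f_p)$, and predict by decoding.
2. On seeing $y$, set $\rho=1-q(y)$, $\omega=\min\{1,\rho/\theta\}$ and $g_p=g(f_p,y)$.
3. With $G^{p,a}=\omega\,g_p(a)\,S_{i,j}$, add $\eta G^{p,a}-\eta^2(G^{p,a})^2$ to $H^{p,a}$.

The second-order correction in the last step follows Steinhardt and Liang (2014). The factor $\omega$ suppresses updates when the decoder is already correct with high probability. The state depends only on past examples, so the analysis applies to every sequence, including adaptively chosen ones. We add a subscript $t$ to indicate the round.

Fix $W\in\mathcal W$, $p$ and $a$, and omit these superscripts. We have $\|G_t\|_{sp}\le1$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. The Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ therefore gives

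$$\mathrm{tr}\,e^{H_{t+1}}\le\mathrm{tr}\,e^{H_t}+\eta\langle e^{H_t},G_t\rangle .$$

Let $Z_*$ be as in Lemma 12. Klein's inequality states that $\langle Z_*,H\rangle\le\mathrm{tr}\,e^H+\mathrm{tr}(Z_*\log Z_*-Z_*)$ for every symmetric $H$. Apply it to $H_{T+1}=\sum_t(\eta G_t-\eta^2G_t^2)$. Since $\mathrm{tr}\,e^{H_1}=N\le N\sqrt R=\mathrm{tr}\,Z_*$, we obtain

$$\sum_t\langle Z_*-e^{H_t},G_t\rangle\ \le\ \frac{N\sqrt R\log(N\sqrt R)}{\eta}+\eta\sum_t\langle Z_*,G_t^2\rangle .\tag{7}$$

Now sum Equation (7) over $a\in\mathbb Z_p$. On the right, $\langle Z_*,G_t^2\rangle=\frac12\sqrt R\,\omega_t^2\,g_{p,t}(a)^2$, and these terms sum to at most $2\sqrt R\,\omega_t^2$. On the left, round $t$ contributes $\omega_t\langle g_{p,t},F^*_t-f_{p,t}\rangle$, where $F^*_t$ is the point mass at $W_{i_t,j_t}\bmod p$. By Lemma 13, this contribution is at least

$$\omega_t\big(F^*_t(y_t)-F_{p,t}(y_t)\big)\ \ge\ \omega_t\big(1-F_{p,t}(y_t)\big)-\mathbf 1[W_{i_t,j_t}\ne y_t].$$

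Let $M_W$ be the number of mistakes of $W$. Averaging over $p$ with weights $w_p$, substituting $\eta$, and using $R\le N$, we get

$$\sum_t\omega_t\big(1-\pi_t(y_t)\big)\ \le\ M_W+\frac{3PRN\log N}{\theta^2}+\theta^2\sum_t\omega_t^2 .\tag{8}$$

We claim that $\omega_t(1-\pi_t(y_t))\ge(1-2\theta)\rho_t$. This is trivial if $\rho_t=0$. If $0<\rho_t\le\theta$, then $\omega_t=\rho_t/\theta$, and we use the first bound in Equation (3). If $\rho_t>\theta$, then $\omega_t=1$, and we use the second.

We also have $\theta^2\omega_t^2\le\theta\rho_t$. Hence Equation (8) yields

$$(1-3\theta)\sum_t\rho_t\ \le\ M_W+\frac{3PRN\log N}{\theta^2}.$$

The probability of a mistake in round $t$ is at most $\rho_t$, and $1/(1-3\theta)\le1+\epsilon$. With $1/\theta^2\le P$ and $R\le P^r$, this proves the randomized bound.

The deterministic algorithm predicts a maximizer of $q_t$ and performs the same updates. It errs only if $q_t(y_t)\le1/2$, so it makes at most $2\sum_t\rho_t$ mistakes.

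Each round requires at most $P^2$ exponentials of matrices with spectral norm at most $T$, and one application of Lemma 11. For finite precision, apply Lemma 13 to the computed scores, round the coefficients of $G_t$, and round $q_t$ downwards. Equation (7) holds for the rounded matrices $G_t$. With polynomially many bits, the remaining inequalities change by $O(1/T)$ per round, so the mistake bound changes by $O(1)$. ■

## 10. Discussion

We showed that constant-rank integer matrices can be completed exactly, on all but an $\epsilon$ fraction of any distribution, with nearly linear samples and time. The guarantee survives arbitrary corruptions and bounded zero-mean noise, and it has a polynomial-time counterpart for adversarial sequences. Boundedness, which Shamir and Shalev-Shwartz (2014) identified as a key to distribution-free learning, is still what makes the learning step work. Here it comes from the representation of the labels, and the range of the data enters only through its logarithm.

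Two questions remain open here. The first concerns real matrices. Rounding a real low-rank matrix to a grid need not produce anything close to a low-rank matrix on that grid, so our results do not cover this case. Can such matrices be completed to accuracy $n^{-10}$, under any distribution, from $n^{1+o(1)}$ entries in polynomial time?

The second concerns the rank. Theorem 4 relies on corrupted labels, so it leaves open whether $n\cdot\mathrm{poly}(r,L,\log n)$ noiseless entries suffice for an efficient algorithm. By Theorem 3, such a guarantee cannot come from recoding the labels as matrices of small max-norm.
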